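# Robust Correlation Clustering with Optimal Cost or Optimal Outlier Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In Robust-Correlation-Clustering we are given an unweighted complete graph with edges labeled $+$ or $-$, and a budget $m$. We must delete at most $m$ vertices and cluster the rest with as few mis-classified edges as possible. Devvrit, Krishnaswamy and Rajaraman gave a $(6,6)$ bi-criteria approximation: it pays 6 times the optimal cost and deletes up to $6m$ vertices. We give two algorithms, each of which makes one factor best possible while keeping the other an absolute constant.

First, any $\alpha$-approximation for ordinary Correlation-Clustering yields a randomized $(\alpha,8)$-approximation, so outliers cause no loss in the cost factor. With the best known $\alpha$, our reduction gives $(4/3,8)$, $(2,6)$ and $(4,4)$ approximations. Second, we give a deterministic $(c,2)$-approximation, where $c$ is a very large absolute constant. Under the Unique Games Conjecture, no smaller constant outlier factor is compatible with any finite cost factor.

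**Keywords and phrases** Correlation Clustering, Outliers, Bi-criteria Approximation, LP Rounding

## 1 Introduction

Correlation clustering, formulated by Bansal, Blum and Chawla [4], groups objects using only a verdict of "similar" or "dissimilar" on each pair.

▶ **Problem 1** (Correlation-Clustering). *The input is a set $V$ of $n$ vertices and a partition of $\binom V2$ into $E_+$ and $E_-$. A partition of $V$ into clusters* mis-classifies *the $E_+$ edges between clusters and the $E_-$ edges inside clusters. Find a partition minimizing the* cost, *the number of mis-classified edges.*

A few corrupted objects can account for most of this cost. Devvrit, Krishnaswamy and Rajaraman [10] therefore allowed the algorithm to discard some vertices.

▶ **Problem 2** (Robust-Correlation-Clustering). *Given the same input and an integer $m\ge0$, find a set $D$ of at most $m$* outliers *and a clustering of $V\setminus D$ of minimum cost. This minimum is denoted $\mathsf{Opt}$.*

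Deciding whether $\mathsf{Opt}=0$ is NP-hard [10], so one seeks an *$(a,b)$-approximation*: a solution of cost at most $a\cdot\mathsf{Opt}$ with at most $bm$ outliers. The main theorem of [10] is a $(6,6)$-approximation.

Each factor has a natural barrier. Setting $m=0$ shows that $a$ cannot beat the best ratio for Problem 1. For the other factor, Lemmas 12 and 13 of [10] turn any graph into an instance in which the fewest outliers needed for cost zero equals the size of a minimum vertex cover. Under the Unique Games Conjecture, this rules out every constant $b<2$, whatever the value of $a$ [13]. We show that each barrier can be reached exactly.

### 1.1 Our Results

All results are for unweighted complete graphs. The first is a black-box reduction to the problem without outliers. The algorithm supplied to it may be randomized, with its ratio and running time holding in expectation.

▶ **Theorem 3.** *Suppose Correlation-Clustering has a polynomial-time $\alpha$-approximation for a rational constant $\alpha$. For every integer $3\le b\le 8$, Robust-Correlation-Clustering has a randomized $\left(\frac{6\alpha}{b-2},\,b\right)$-approximation running in expected polynomial time. The outlier bound always holds, and the cost bound holds with probability at least $1-2e^{-n}$. In particular, there is an $(\alpha,8)$-approximation.*

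A recent preprint of Azizeddin and Kipouridis [3, Theorem 1.3] gives expected ratio below $4/3$ for Problem 1 in expected polynomial time. Taking $\alpha=4/3$ gives the following.

▶ **Corollary 4.** *Using the algorithm of [3], Robust-Correlation-Clustering has randomized $(4/3,8)$, $(8/5,7)$, $(2,6)$, $(8/3,5)$ and $(4,4)$ approximations.*

Our second result reaches the other barrier.

▶ **Theorem 5.** *There is an absolute constant $c$ such that Robust-Correlation-Clustering has a deterministic polynomial-time $(c,2)$-approximation.*

The number of outliers is at most $2m$, with no additive or multiplicative slack. Our proof gives $c<10^{30}$, and we have not tried to optimize it. The two theorems use different algorithms, and we leave open whether $(\alpha,2)$ is achievable.

### 1.2 Related Work

For Problem 1, Charikar, Guruswami and Wirth [7] gave a deterministic 4-approximation, and Ailon, Charikar and Newman [1] gave a combinatorial 3-approximation. Later ratios include $2.06$ [8], $1.485+\varepsilon$ [5], $1.3865+\varepsilon$ [11], and slightly below $4/3$ [3].

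The case $\mathsf{Opt}=0$ of Problem 2 is Cluster Vertex Deletion. Aprile, Drescher, Fiorini and Huynh [2] gave a 2-approximation for it by local ratio. Theorem 5 extends the unweighted case of their guarantee to arbitrary $\mathsf{Opt}$. Like them, we use induced subgraphs that must lose half their vertices, but our rounding is different.

We borrow several other ideas. The triangle constraints with outlier variables come from [10]. Relaxations bounding the cost at each vertex were studied by Puleo and Milenkovic [16]. Testing a clustering against the insertion of one new cluster underlies the local search of [9]. The round-or-cut method goes back to [6]. Lemma 13 is a noise-tolerant form of a fact about hereditary clique-Helly graphs: every maximal clique with at least two vertices is the common closed neighborhood of an edge [14, 15, 17].

### 1.3 Paper Outline

Section 2 fixes notation and bounds the cost of putting an outlier back into a clustering. Section 3 uses this bound to prove Theorem 3. Section 4 proves Theorem 5.

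## 2 Sensitivity of the Correlation-Clustering Objective

Two vertices are *adjacent*, or *neighbors*, if they are joined by an edge of $E_+$. They are *non-neighbors* if joined by an edge of $E_-$. We write $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Let $\mathsf{cc}(X)$ be the optimal cost of clustering $X\subseteq V$ without outliers.

For a vector $y$ on vertices, put $y(X)=\sum_{v\in X}y_v$. For a vector $z$ on pairs, let $z[X]$ be its sum over pairs inside $X$, and let $z(v)=\sum_{u\ne v} z_{uv}$ be the *load* of $v$.

A *bad triangle* is a triple with exactly two $E_+$ edges. Every clustering of a bad triangle mis-classifies one of its edges. The *incidence vector* $(y,z)$ of a solution marks its outliers and its mis-classified edges, so it satisfies
$$y(t)+z[t]\ge1\qquad\text{for every bad triangle }t. \tag{1}$$
A *fractional cover* of $X$ is a nonnegative vector $z$ on the pairs of $X$ with $z[t]\ge1$ for every bad triangle $t\subseteq X$.

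▶ **Theorem 6** ([1]; see also [10, Section 4.1]). *If $z$ is a fractional cover of $X$, then $\mathsf{cc}(X)\le3z[X]$.*

We show that when all loads are small, no single vertex matters much to the exact optimum.

▶ **Lemma 7.** *If $X$ has a fractional cover with all loads at most $\Delta$, then $\mathsf{cc}(X)\le\mathsf{cc}(X\setminus\{v\})+6\Delta$ for every $v\in X$.*

**Proof.** We may assume that the cover $z$ is at most 1 everywhere. Fix an optimal clustering of $X\setminus\{v\}$, and let $S_u$ be the cluster of $u$. Put $N=N(v)\cap X$ and $d=|N|$. Inserting $v$ as a singleton costs $d$, and inserting it into $S_u$ costs $|N\triangle S_u|$. Suppose that all these quantities exceed $6\Delta$. We will improve the clustering, which is a contradiction.

For $u\in N$ put $e_u=z_{uv}$ and $p_u=1-e_u$, and let $e=\sum_{u\in N}e_u\le\Delta$. Select each $u\in N$ independently with probability $p_u$, and move the selected vertices into one new cluster. Let $I_u$ be the set of non-neighbors of $u$ in $N\setminus S_u$, and $O_u$ the set of neighbors of $u$ in $S_u\setminus N$. The expected change in cost is at most
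$$\sum_{u\in N}p_u\Big(\sum_{x\in I_u}p_x-\frac12\sum_{x\in N\setminus S_u}p_x+\sum_{x\in N\cap S_u}e_x+2|O_u|-|S_u\setminus N|\Big). \tag{2}$$
The first two terms account for newly joined pairs, half at each endpoint. The others account for newly separated pairs.

Since $p_x=1-e_x$ and $|O_u|\le|S_u\setminus N|$, the bracket is at most
$$\sum_{x\in I_u}p_x+\tfrac32|O_u|+e-\tfrac12|N\triangle S_u|.$$
For $x\in I_u\cup O_u$ the triangle $\{v,u,x\}$ is bad. Hence
$$p_up_x=1-e_u-e_x+e_ue_x\le z_{ux}+e_ue_x\quad(x\in I_u),\qquad p_u\le z_{ux}+z_{vx}\quad(x\in O_u).$$
The sets $I_u$ and $O_u$ are disjoint, and the load of $v$ outside $N$ is at most $\Delta-e$. Therefore
$$p_u\Big(\sum_{x\in I_u}p_x+\tfrac32|O_u|\Big)\le e_ue+\tfrac32(2\Delta-e).$$
As $\sum_up_u=d-e>0$, expression (2) is strictly less than
$$e^2+\tfrac32d(2\Delta-e)+(d-e)(e-3\Delta)=e\,(3\Delta-d/2)\le0.$$
So some outcome lowers the cost. ◀

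## 3 Robust-Correlation-Clustering on Complete Graphs: Optimal Cost

In this section we prove Theorem 3. Fix $b\in\{3,\dots,8\}$ and put $\rho=6/(b-2)\in[1,6]$. We assume $m\ge1$ and $bm<n$, since otherwise the theorem is immediate.

The algorithm deletes one random vertex at a time. A deletion makes progress if it hits an optimal outlier, or if it removes edges that the optimal solution mis-classifies. At the end, the removed edges pay for re-inserting the optimal outliers that we missed.

### 3.1 The LP and the Algorithm

For nonempty $X\subseteq V$ and an integer $L\ge1$, consider the following LP. Its variables are indexed by the vertices and pairs of $X$ and take values in $[0,1]$.
$$\mathsf{val}(X,L)=\min\Big\{\max_{v\in X}\Big(y_v+\frac{\rho}{L}z(v)\Big)\ :\ (y,z)\text{ satisfies (1) inside }X\Big\}. \tag{LP1}$$
By LP duality, we can compute a distribution $\pi^{X,L}$ on $X$ such that every feasible $(y,z)$ satisfies
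$$\mathbb E_{v\sim\pi^{X,L}}\Big[y_v+\frac\rho Lz(v)\Big]\ge\mathsf{val}(X,L). \tag{3}$$
Let $\ell(X)$ be the largest $L\in\{1,\dots,n\}$ with $\mathsf{val}(X,L)\ge1/b$, or $0$ if there is none. Restricting LP solutions shows that $\ell$ does not increase as $X$ shrinks.

**Algorithm 1** Prune$(V,E_+,E_-,m)$.

1. Set $X\leftarrow V$.
2. Repeat $bm$ times: if $\ell(X)>0$, sample $v\sim\pi^{X,\ell(X)}$ and remove it from $X$.
3. Return $X$.

### 3.2 Analysis

▶ **Theorem 8.** *Algorithm 1 deletes at most $bm$ vertices. With probability at least $1/(36n^3)$, its output satisfies $\mathsf{cc}(X)\le\rho\cdot\mathsf{Opt}$.*

**Proof of Theorem 3.** Run Algorithm 1 independently $36n^4$ times. With probability at least $1-e^{-n}$, some output $X$ has $\mathsf{cc}(X)\le\rho\,\mathsf{Opt}$.

Costs are integers and $\alpha$ is a fixed rational. So by Markov's inequality, one run of the $\alpha$-approximation on $X$ has cost at most $\alpha\,\mathsf{cc}(X)$ with probability $\Omega(n^{-2})$. Thus $O(n^3)$ runs reduce its failure probability to $e^{-n}$. Do this for every output $X$, and return the cheapest solution found. ◀

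To prove Theorem 8, we first show that $\ell(X)$ bounds the cost of re-insertion.

▶ **Lemma 9.** *If $v\in Y\subseteq X$, then $\mathsf{cc}(Y)\le\mathsf{cc}(Y\setminus\{v\})+\ell(X)$.*

**Proof.** This is trivial if $\ell(X)=n$. Otherwise put $L=\ell(X)+1$. Then $\mathsf{val}(X,L)<1/b$, so LP1 has a solution with $y_u<1/b$ and $z(u)<\frac L\rho(\frac1b-y_u)$ for all $u\in X$. Define
$$z'_{ux}=\frac{z_{ux}}{1-1/b-y_u-y_x}.$$
The denominators are positive because $b\ge3$. On a bad triangle $t$, each denominator is at most $1-y(t)\le z[t]$, so $z'$ is a fractional cover of $X$. Using $1/b\le1-2/b$, its loads satisfy
$$z'(u)<\frac L\rho\cdot\frac{1/b-y_u}{1-2/b-y_u}\le\frac{L}{\rho(b-2)}=\frac L6 .$$
Restrict $z'$ to $Y$ and apply Lemma 7. The integer $\mathsf{cc}(Y)-\mathsf{cc}(Y\setminus\{v\})$ is then less than $L$. ◀

**Proof of Theorem 8.** Fix an optimal solution with outlier set $D^*$. Suppose iteration $i$ starts with the set $X_i$ and deletes $v_i$. Let $h_i$ indicate that $v_i\in D^*$. Let $g_i$ count the edges at $v_i$ inside $X_i$ that the optimal solution mis-classifies. Put
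$$\xi_i=h_i+\rho g_i/\ell(X_i).$$
If iteration $i$ deletes nothing, put $\xi_i=1/b$.

The optimal solution restricted to $X_i$ is feasible for LP1. By (3), $\xi_i$ therefore has expectation at least $1/b$ given the past. Hence $\Xi=\sum_i\xi_i$ has $\mathbb E[\Xi]\ge m$. Also $0\le\Xi\le6n^2$. It follows that
$$\Pr\big[\Xi>m-\tfrac1{6n}\big]\ge\tfrac1{36n^3}.$$

Assume this event occurs. Let $X$ be the output and $L=\ell(X)$. If $L=0$, then $\mathsf{cc}(X)=0$ by Lemma 9. Otherwise every iteration deleted a vertex. Put $h=\sum_ih_i$ and $g=\sum_ig_i\le\mathsf{Opt}$. Since $L\le\ell(X_i)$ for all $i$, we have $\Xi\le h+\rho g/L$, and so $L(m-h)<\rho g+1/6$.

The optimal clustering restricted to $X\setminus D^*$ costs $\mathsf{Opt}-g$. Insert the at most $m-h$ vertices of $X\cap D^*$ one at a time, using Lemma 9. This gives
$$\mathsf{cc}(X)\le\mathsf{Opt}-g+L(m-h)<\mathsf{Opt}+(\rho-1)g+\tfrac16\le\rho\,\mathsf{Opt}+\tfrac16 .$$
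Both $\mathsf{cc}(X)$ and $\rho\,\mathsf{Opt}$ are integer multiples of $1/(b-2)\ge1/6$. Hence $\mathsf{cc}(X)\le\rho\,\mathsf{Opt}$. ◀

## 4 Robust-Correlation-Clustering on Complete Graphs: Optimal Outlier Budget

We now prove Theorem 5. Throughout this section,
$$\delta=10^{-4},\qquad\sigma=10^{-5},\qquad\varepsilon=10^{-7},\qquad c_0=15/\varepsilon^4 .$$
For rational $Z>0$, let $P_Z$ be the convex hull of the incidence vectors of solutions with at most $m$ outliers and cost at most $Z$.

▶ **Theorem 10.** *Given $Z$ and a rational point $(y,z)$, one can find in deterministic polynomial time either a linear inequality separating $(y,z)$ from $P_Z$, or a set $K$ with $|V\setminus K|\le2m$ and $\mathsf{cc}(K)\le c_0Z$.*

**Proof of Theorem 5.** Given a separation oracle for a $0/1$ polytope, the ellipsoid method finds a point of the polytope or declares it empty in oracle-polynomial time [12, Chapter 6]. Run it on $P_Z$ with Theorem 10 as the oracle, and stop as soon as a set $K$ is produced. If the method instead ends with a point of $P_Z$, apply Theorem 10 to that point. We thus obtain a set $K$ whenever $Z\ge\mathsf{Opt}$.

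Do this for each $Z\in\{\frac1{2c_0},1,2,\dots,\binom n2\}$. One of the resulting sets has $\mathsf{cc}(K)\le c_0\mathsf{Opt}$, where the first value of $Z$ handles $\mathsf{Opt}=0$. Cluster each set with the deterministic 4-approximation of [7], and return the cheapest solution. This gives $c=4c_0<10^{30}$. ◀

The rest of the section proves Theorem 10. To *check* an inequality valid for $P_Z$ means to test it at $(y,z)$ and return it if it fails. We check polynomially many inequalities, each of polynomial bit length, so we may assume that they all hold.

### 4.1 Rounding Algorithm

We first check that all variables lie in $[0,1]$, that $y(V)\le m$ and $z[V]\le Z$, and that (1) holds. Put $r_v=1-2y_v$. Since $r(V)\ge n-2m$, it suffices to keep $r(V)$ vertices. Let
$$Q=\sum_{v:\ \delta\le y_v<1/2}r_v .$$
If $Q=0$, return $K=\{v:y_v<\delta\}$. Every other vertex has $y_v\ge1/2$, so at most $2m$ are deleted. Also $2z$ is a fractional cover of $K$, so $\mathsf{cc}(K)\le6Z$.

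From now on assume $Q>0$. Define the (possibly non-integer) scale
$$s=\frac{2Z}{\varepsilon^2Q}.$$
We can afford $O(s)$ mis-classified edges at each of $O(Q)$ vertices. The algorithm has four steps.

**Step 1.** Retain only $V'=\{v: r_v>0,\ z(v)\le\varepsilon sr_v\}$. Split it into the *safe* vertices $V_{\rm s}$, with $y_v<\delta$, and the remaining *doubtful* vertices $V_{\rm d}$. All safe vertices will be kept.

**Step 2.** Group together doubtful vertices that have nearly the same large set of safe neighbors (Section 4.2).

**Step 3.** Repeatedly keep a near-clique of doubtful vertices, and discard the vertices that interact with too many kept ones (Sections 4.3–4.5).

**Step 4.** Choose a set $K_{\rm d}$ of exactly $\lfloor(1+\varepsilon)Q\rfloor$ kept doubtful vertices, and return $K=V_{\rm s}\cup K_{\rm d}$.

The vertices with $r_v>0$ that Step 1 drops have total $r$-value at most $2Z/(\varepsilon s)=\varepsilon Q$. Hence
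$$r(V_{\rm d})\ge(1-\varepsilon)Q,\qquad n-2m\le r(V)\le|V_{\rm s}|+(1+\varepsilon)Q. \tag{4}$$
As $n-2m$ is an integer, Step 4 gives $|V\setminus K|\le2m$. It remains to show that Step 3 keeps enough vertices and that $\mathsf{cc}(K)\le c_0Z$.

### 4.2 Structure of the Retained Vertices

Call a pair $uv$ inside $V'$ *noisy* if $z_{uv}\ge\varepsilon(r_u+r_v)$. By the definition of $V'$, each vertex lies in at most $s$ noisy pairs. A subset of $V'$ is *clean* if it contains no noisy pair.

A *sun* consists of pairwise adjacent vertices $u_1,u_2,u_3$ and pairwise non-adjacent vertices $v_1,v_2,v_3$, where $v_i$ is adjacent to $u_j$ exactly when $i\ne j$. Any four vertices of a sun contain a bad triangle. So do any three vertices of an induced 4-cycle of $E_+$.

In any solution, removing the outliers and one endpoint of each mis-classified edge of a set $X$ destroys all bad triangles in $X$. Therefore $y(X)+z[X]\ge|X|/2$ is valid for every sun or induced 4-cycle $X$. We check all these inequalities.

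▷ **Claim 11.** *No sun or induced 4-cycle is clean. A clean bad triangle has at most one safe vertex, and if it has one, its other two vertices satisfy $r_u+r_v<3\delta$.*

**Proof.** A nonempty clean set $X$ of at most six vertices has
$$y(X)+z[X]\le|X|/2-r(X)/2+5\varepsilon r(X)<|X|/2.$$
This proves the first statement. By (1), a clean bad triangle $t$ has $y(t)>1-6\varepsilon$. Two safe vertices would give $y(t)<\frac12+2\delta$. One safe vertex gives $r_u+r_v<2\delta+12\varepsilon<3\delta$. ◁

For $v\in V'$ put $A(v)=N[v]\cap V_{\rm s}$. The next lemma defines disjoint *groups* $U_j\subseteq V_{\rm d}$. A *conflict* is a pair $uv$ with $u\in U_j$, where $v$ is either a non-neighbor of $u$ in $U_j$ or a neighbor of $u$ in $V_{\rm d}\setminus U_j$.

▶ **Lemma 12.** *One can compute disjoint groups $U_j\subseteq V_{\rm d}$ and sets $A_j\subseteq V_{\rm s}$ with $|A_j|>20s$ such that the following hold for all $u,v\in V_{\rm d}$.*

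*(a) If $v\in U_j$, then $|A(v)\triangle A_j|\le4s$. If $v\notin U_j$, then $|A(v)\cap A_j|\le2s$. If $v$ is in no group, then $|A(v)|\le20s$.*

*(b) If $u\in U_j$, and $u,v$ have a common safe neighbor $a$ with neither $ua$ nor $va$ noisy, then $v\in U_j$.*

*(c) Every conflict $uv$ with $r_u+r_v\ge3\delta$ is noisy.*

**Proof.** Let $v\in V_{\rm d}$ and $a\in A(v)$, with $va$ not noisy. Each $a'\in A(v)\triangle A(a)$ forms a bad triangle with $v$ and $a$. By Claim 11, $a'v$ or $a'a$ is noisy, so $|A(v)\triangle A(a)|\le2s$.

Consequently, if $u,v$ have a common safe neighbor as in (b), then $|A(u)\triangle A(v)|\le4s$. If they have none, then $|A(u)\cap A(v)|\le2s$.

While some ungrouped $u\in V_{\rm d}$ has $|A(u)|>20s$, create $A_j=A(u)$ and
$$U_j=\{v\in V_{\rm d}:|A(v)\triangle A_j|\le4s\}.$$
Suppose $U_j$ met an earlier group $U_i$. Then $|A_i\triangle A_j|\le8s$, so $|A_i\cap A_j|>2s$. The dichotomy above would put $u$ in $U_i$, a contradiction. So the groups are disjoint, and the dichotomy also gives (a).

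In (b) we have $|A(v)\cap A_j|\ge|A_j|-8s>2s$, so $v\in U_j$.

For (c), let $u\in U_j$. By (a), all but at most $8s$ vertices $a\in A_j$ form a bad triangle with $u$ and $v$. At most $2s$ of them have $ua$ or $va$ noisy. Take a remaining vertex $a$. By Claim 11 the triangle $\{u,v,a\}$ is not clean, so $uv$ is noisy. ◀

A *$\lambda$-near-clique* is a set in which each vertex has at most $\lambda$ non-neighbors.

▶ **Lemma 13.** *Given a nonempty $W\subseteq V'$ with weights $0\le w_v\le\mu$, one can compute a $5s$-near-clique $S\subseteq W$ such that every $s$-near-clique $T\subseteq W$ has $w(T)\le w(S)+4s\mu$.*

**Proof.** For $u_1,u_2\in W$, possibly equal, put $J(u_1,u_2)=W\cap N[u_1]\cap N[u_2]$. Let $S(u_1,u_2)$ consist of the vertices of $J(u_1,u_2)$ with at most $5s$ non-neighbors in $J(u_1,u_2)$. This is a $5s$-near-clique. We return the heaviest of these sets.

Fix a nonempty $s$-near-clique $T\subseteq W$. Call two of its vertices *linked* if they are equal, or adjacent by an edge that is not noisy. Choose linked $u_1,u_2\in T$ minimizing $|J(u_1,u_2)|$. All but at most $4s$ vertices $u_3\in T$ are linked to both. It suffices to show that each such $u_3$ lies in $S(u_1,u_2)$.

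For $\{i,j,l\}=\{1,2,3\}$ put $X_i=J(u_j,u_l)\setminus N[u_i]$. If $u_3\notin S(u_1,u_2)$, then $|X_3|>5s$. The difference $|J(u_j,u_l)|-|X_i|$ does not depend on $i$, so minimality gives $|X_1|,|X_2|>5s$ as well. In particular, the $u_i$ are distinct. The sets $X_i$ are pairwise disjoint and contain none of $u_1,u_2,u_3$.

Choose $v_i\in X_i$ in turn, avoiding noisy pairs with the at most five vertices already chosen. The resulting six vertices form a clean set. If some $v_i,v_j$ are adjacent, then $v_i,u_j,u_i,v_j$ is an induced 4-cycle. Otherwise the six vertices form a sun. Both contradict Claim 11. ◀

### 4.3 Weights and Valid Inequalities

For each $v\in V_{\rm d}$, use bisection to find a rational $w_v$ such that
$$q_v:=w_v^3\in[(1-3\varepsilon)r_v,\ (1-2\varepsilon)r_v].$$
Then $0<q_v\le w_v\le1$ and $q_v\le1-2\delta$. Step 3 will keep at least $(1+\sigma)q(V_{\rm d})$ vertices. The surplus $\sigma$ comes from choosing near-cliques by the cube-root weights $w$, and it absorbs every loss caused by noise.

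Define the affine forms
$$g_v=1-y_v-\frac{z(v)}s,\qquad x_{uv}=g_u+g_v-1-z_{uv}\quad(uv\in E_+),\qquad f_j=\frac2{|A_j|}\sum_{a\in A_j}(1-g_a).$$
The scale $s$, the weights, and all sets computed from the given point are treated as constants in these forms. We evaluate the forms both at the given point and at integral solutions.

**At the given point.** For $v\in V_{\rm d}$ and every $j$, the definition of $V'$ gives
$$g_v\ge\frac{1+q_v}2,\qquad z(v)\le sw_v,\qquad f_j\le3\delta,\qquad g_v-f_j\ge0.49. \tag{5}$$
By the AM–GM inequality, $w_u^3+w_v^3\ge3\cdot4^{-1/3}w_uw_v^2\ge\frac{15}8w_uw_v^2$. So for adjacent $u,v\in V_{\rm d}$,
$$q_vw_u\le\tfrac8{15}w_v(q_u+q_v)\le\tfrac{16}{15}w_v(x_{uv}+z_{uv}). \tag{6}$$

**At an integral solution.** Call a vertex *good* if it is not an outlier and lies in at most $s$ mis-classified edges. A *block* is the set of good vertices of one cluster. Each block is an $s$-near-clique. Call the group $U_j$ *intact* if more than half of $A_j$ is good.

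▷ **Claim 14.** *Every integral solution has the following properties.*

*(a) We have $g_v\le1$, and $g_v>0$ only if $v$ is good. We have $x_{uv}\le1$, and $x_{uv}>0$ only if $u,v$ share a block. We have $f_j\ge0$, and $f_j\ge1$ unless $U_j$ is intact.*

*(b) If a block $T$ meets a $5s$-near-clique $S$, then at most $6s$ good vertices of $S$ lie outside $T$.*

*(c) If a block $T$ meets an intact group $U_j$, then $T\cap V_{\rm d}$ is exactly the set of good vertices of $U_j$.*

**Proof.** Part (a) follows from the definitions. For (b), fix $u\in T\cap S$. A good vertex of $S\setminus T$ is either a non-neighbor of $u$ or is joined to $u$ by a mis-classified edge.

For (c), let $A'$ be the good part of $A_j$, so that $|A'|>10s$. By Lemma 12(a), the block of a good vertex of $U_j$ misses at most $4s+s$ vertices of $A'$. It thus contains a majority of $A'$, and only one block can do so. The block of a good vertex of $V_{\rm d}\setminus U_j$ contains at most $2s+s$ vertices of $A'$, so it is a different block. ◁

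### 4.4 Finding One Cluster

Two distinct doubtful vertices *interact* if they are adjacent or lie in the same group. Put $k=\lfloor s/\varepsilon^2\rfloor+1$, so that $s/k<\varepsilon^2$ and $k-1\le s/\varepsilon^2$. A vertex will be discarded once it interacts with $k$ vertices kept in earlier iterations.

Let $W$ be the set of vertices not yet processed. One iteration removes a set $R\subseteq W$ and keeps a subset $C\subseteq R$. Writing $d_C(v)$ for the number of vertices of $C$ that interact with $v$, define
$$\mathsf{charge}(C,R)=q(R)+\sum_{v\in W\setminus R}q_v\min\{1,d_C(v)/k\}.$$

▶ **Lemma 15.** *Let $W\subseteq V_{\rm d}$ be nonempty, and suppose every grouped vertex $v\in W$ has $r_v<3\delta$. In polynomial time one can find either a violated valid inequality, or sets $C\subseteq R\subseteq W$ with $R\neq\emptyset$ such that:*

- *$C$ is a $5s$-near-clique that lies within one group or avoids all groups;*
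- *$|C|\ge(1+\sigma)\,\mathsf{charge}(C,R)$.*

**Proof.** Let $\mu=\max_{v\in W}w_v$, and take $S$ from Lemma 13. Put $M=w(S)$ and $\omega=M+4s\mu$. Every block $T$ of every solution has $w(T\cap W)\le\omega$. By Claim 14(a) and (c), the following inequalities are therefore valid, and we check them:
$$\sum_{v\in N(u)\cap W}w_vx_{uv}\le\omega\quad(u\in W),\qquad\sum_{v\in U_j\cap W}w_v(g_v-f_j)\le\omega\quad(\text{all }j). \tag{7}$$
With (5), the second family gives
$$w(U_j\cap W)\le2.1\,\omega. \tag{8}$$

**Case 1: $s\mu>\varepsilon M$.** Here $\omega\le(1/\varepsilon+4)s\mu$. Choose $u\in W$ with $w_u=\mu$, and set $C=R=\{u\}$. By (5), (6) and (7),
$$\mu\,q(N(u)\cap W)\le\tfrac{16}{15}(\omega+\mu s)\le2s\mu/\varepsilon .$$
If $u\in U_j$, then (8) also gives $q(U_j\cap W)\le2.1\,\omega\le3s/\varepsilon$. So the charge is at most
$$1-2\delta+\frac{5s}{\varepsilon k}\le1-2\delta+5\varepsilon\le\frac1{1+\sigma},$$
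as required.

**Setup for the remaining cases.** Now assume $s\mu\le\varepsilon M$, so that $\omega\le(1+4\varepsilon)M$. We will choose $S'\subseteq S$ and $R\supseteq S'$ such that vertices of $W\setminus R$ interact with $S'$ only through adjacency. We then draw $\theta$ uniformly from $[0,1]$ and put
$$C_\theta=\{u\in S':w_u>\theta\}.$$
Since $\mathbb E|C_\theta|=w(S')$, it suffices to prove
$$w(S')\ge(1+\sigma)\,\mathbb E[\mathsf{charge}(C_\theta,R)]. \tag{9}$$
We can then find $C$ by trying the at most $n+1$ distinct sets $C_\theta$.

For $v\in W\setminus R$, let $H_v$ consist of the $k$ heaviest neighbors of $v$ in $S'$, or all of them if there are fewer. Then $\min\{k,d_{C_\theta}(v)\}=|H_v\cap C_\theta|$. Define the affine form
$$\Gamma=\frac1k\sum_{v\in W\setminus R}\ \sum_{u\in H_v}w_vx_{uv}.$$
At the given point, (5) gives $\sum_{u\in S'}z(u)/k\le\varepsilon^2M$. Together with (6), this yields
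$$\mathbb E[\mathsf{charge}(C_\theta,R)]=q(R)+\frac1k\sum_{v\in W\setminus R}\sum_{u\in H_v}q_vw_u\le q(R)+\tfrac{16}{15}(\Gamma+\varepsilon^2M). \tag{10}$$

Next consider $\Gamma$ at an integral solution. If no block meets $S$, then $\Gamma\le0$. If a block $T$ meets $S$, then
$$\Gamma\le w\big((T\cap W)\setminus R\big)+6\varepsilon^2\omega. \tag{11}$$
Indeed, a positive term with $u\in T$ has $v\in T$. As $|H_v|\le k$, such terms contribute at most $w_v$ for each $v$. By Claim 14(b), the other positive terms involve at most $6s$ vertices $u$. Each such $u$ contributes at most $\omega/k$, because its positive terms have $v$ in the block of $u$.

Finally, let $S^{\rm g}$ be the set of grouped vertices of $S$, and put
$$B=\sum_{u\in S}w_u(1-q_u)\ge2\delta M.$$

**Case 2: $w(S^{\rm g})\le B/15$.** Take $R=S$ and $S'=S\setminus S^{\rm g}$. We check
$$\Gamma+\sum_{u\in S}w_ug_u\le(1+11\varepsilon)M .$$
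To see that this is valid, note that the left side is nonpositive if no block meets $S$. If a block $T$ meets $S$, then (11) and Claim 14(b) bound it by $w(T\cap W)+6\varepsilon^2\omega+6s\mu\le(1+11\varepsilon)M$.

At the given point, (5) gives $\sum_{u\in S}w_ug_u\ge M-B/2$. Hence $\Gamma\le B/2+11\varepsilon M$. The AM–GM inequality $w_u^2\le\frac13+\frac23w_u^3$ gives $q_u\le w_u-\frac23w_u(1-q_u)$, so $q(S)\le M-\frac23B$. By (10),
$$\mathbb E[\mathsf{charge}(C_\theta,R)]\le M-\tfrac23B+\tfrac8{15}B+13\varepsilon M=M-\tfrac2{15}B+13\varepsilon M.$$
On the other hand, $M\ge w(S')\ge M-B/15$. So $w(S')$ exceeds the expected charge by at least
$$B/15-13\varepsilon M\ge(2\delta/15-13\varepsilon)M\ge\sigma M.$$
In particular the expected charge is at most $M$, and (9) follows.

**Case 3: $w(S^{\rm g})>B/15$.** Fix $u\in S^{\rm g}$. By hypothesis, any $v\in S$ with $r_v\ge3\delta$ is ungrouped. So either $v$ is a non-neighbor of $u$, or $uv$ is a conflict, which is noisy by Lemma 12(c). There are thus at most $6s$ such vertices $v$. It follows that
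$$B\ge(1-3\delta)(M-6s\mu)\ge\tfrac{15}{16}M,$$
and hence $w(S^{\rm g})\ge M/16$.

We check
$$\sum_j\sum_{v\in S\cap U_j}w_v(g_v-f_j)\le\max_jw(S\cap U_j)+6s\mu .$$
To see that this is valid, note that a positive term requires a good vertex of $S$ in an intact group. By Claim 14(b) and (c), all but at most $6s$ good vertices of $S$ then lie in that group.

By (5), some $j$ therefore has
$$w(S\cap U_j)\ge0.49M/16-6\varepsilon M\ge M/40.$$
Take $S'=S\cap U_j$ and $R=W\cap U_j$, and check $\Gamma\le2\omega f_j$. This too is valid. If $U_j$ is intact, then Claim 14(c) shows that no term of $\Gamma$ is positive. Otherwise $f_j\ge1$, while $\Gamma\le2\omega$ by (11).

At the given point we obtain $\Gamma\le6\delta\omega\le7\delta M$. Every $v\in R$ has $q_v\le(3\delta)^{2/3}w_v\le0.005\,w_v$. By (8) and (10),
$$\mathbb E[\mathsf{charge}(C_\theta,R)]\le0.005\cdot2.1\,\omega+8\delta M\le M/50.$$
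Since $w(S')\ge M/40$, this proves (9). ◀

### 4.5 Completing the Analysis

We can now state Step 3 in full.

**Algorithm 2** Select-Doubtful.

1. Let $K_0$ be the set of grouped vertices with $r_v\ge3\delta$. Set $W\leftarrow V_{\rm d}\setminus K_0$ and $K_1\leftarrow\emptyset$.
2. While $W\ne\emptyset$:
   - obtain $(C,R)$ from Lemma 15;
   - add $C$ to $K_1$ and remove $R$ from $W$;
   - remove from $W$ every vertex that interacts with at least $k$ vertices of $K_1$.
3. Return $K_0\cup K_1$.

Theorem 10 follows from (4) and the next two lemmas.

▶ **Lemma 16.** $|K_0\cup K_1|\ge(1+\varepsilon)Q$.

**Proof.** Each $v\in V_{\rm d}\setminus K_0$ contributes at least $q_v$ to the total charge: either it lies in some $R$, or its values $d_C(v)$ sum to at least $k$ before it is removed. Thus $|K_1|\ge(1+\sigma)q(V_{\rm d}\setminus K_0)$. Also $|K_0|\ge(1+\sigma)q(K_0)$, because $q_v\le1-2\delta$. By (4), the total is at least
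$$(1+\sigma)(1-3\varepsilon)(1-\varepsilon)Q\ge(1+\varepsilon)Q. \qquad ◀$$

▶ **Lemma 17.** *If $K_{\rm d}\subseteq K_0\cup K_1$ and $|K_{\rm d}|\le2Q$, then $\mathsf{cc}(V_{\rm s}\cup K_{\rm d})\le c_0Z$.*

**Proof.** Form an auxiliary clustering of $K_0\cup K_1$. The kept vertices of each group form one cluster, and each set $C$ that avoids all groups forms one cluster. A pair with a grouped endpoint is then mis-classified exactly when it is a conflict.

Assign each mis-classified edge to an endpoint in $K_0$ if it has one. Such edges are noisy by Lemma 12(c), so a vertex of $K_0$ receives at most $s$ of them.

Assign every other mis-classified edge to the endpoint kept later, breaking ties arbitrarily. A vertex receives at most $5s$ edges from within its own set $C$. A mis-classified edge to an earlier set joins interacting vertices, so it receives at most $k-1$ of those. Hence every vertex receives at most $5s+s/\varepsilon^2$ edges.

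Let $F$ consist of the following pairs:

1. The noisy pairs with a safe endpoint. Each has $z$-value at least $\varepsilon/2$, so there are at most $2Z/\varepsilon$.
2. The pairs inside $K_{\rm d}$ that the auxiliary clustering mis-classifies.
3. For each $v\in K_{\rm d}$, the pairs $va$ with $a\in A(v)\triangle A_j$ if $v\in U_j$, or with $a\in A(v)$ if $v$ is ungrouped. By Lemma 12(a), there are at most $20s$ for each $v$.

Since $sQ=2Z/\varepsilon^2$, we have
$$|F|\le2Z/\varepsilon+2Q\,(25s+s/\varepsilon^2)\le5Z/\varepsilon^4 .$$
By Theorem 6, it suffices to show that every bad triangle in $V_{\rm s}\cup K_{\rm d}$ contains a pair of $F$. A bad triangle with at least two safe vertices contains a pair of type 1, by Claim 11. One with no safe vertex contains a pair of type 2.

It remains to consider a bad triangle $\{a,u,v\}$ whose only safe vertex is $a$, with $ua,va\notin F$. The vertex $a$ is adjacent to at least one of the others, say $u$. As $ua$ is not of type 3, we have $u\in U_j$ and $a\in A_j$ for some $j$.

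- If $v$ is adjacent to $a$, then $uv\in E_-$, and $v\in U_j$ by Lemma 12(b).
- If $v$ is not adjacent to $a$, then $uv\in E_+$, and $v\notin U_j$ because $va$ is not of type 3.

In both cases $uv$ is a conflict, so it is a pair of type 2. ◀
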